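\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\newcommand{\m}{\mathsf m}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}

\title{Regret-Optimal Control with an\\ Unknown Disturbance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study infinite-horizon LQR control when the disturbance is the output of a filter that is only known to lie in a given family. One causal controller must keep its regret with respect to the clairvoyant controller below a multiple of the energy driving the filter, whichever filter is present. For a single filter this is a Nehari problem, and a linear controller is optimal. We show that an arbitrary family reduces to Nehari problems for \emph{pairs} of filters. The optimal regret over all causal controllers lies between $1/2$ and $O(\min\{d,\log k\})$ times the largest pairwise value, where $k$ is the number of filters and $d$ is the combined order of the plant and one filter. This factor is sharp up to a constant. The family may be infinite, and neither compactness nor a stability margin is required. The controller has to be nonlinear: linear controllers lose at most a factor of two with two filters, but can lose an exponential factor with three. The proof rests on a maximal inequality over all linear systems of a given order. As a consequence, one controller is regret-optimal for all scalar weighting filters of order $r$ at once, up to a factor that depends only on $r$ and the plant dimensions. For $r\ge2$, no linear controller achieves a finite factor. The reduction also covers measurement feedback and $\mathcal H_\infty$ filtering with an uncertain model.
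\end{abstract}

\section{Introduction}
This paper is concerned with control when the designer does not know what kind of disturbance to expect. A worst-case design begins by writing the disturbance as $w=S\nu$ for a filter $S$, and then measures performance per unit energy of $\nu$. In $\mathcal H_\infty$ control, $S$ is the weighting filter. The regret-optimal controller of Sabag, Lale, Goel and Hassibi \cite{SLGH} takes $S=I$ and minimizes the excess cost over the clairvoyant controller. Other choices of $S$ give the competitive ratio \cite{GHcomp,SLH} and the pathlength criterion \cite{GHpath}. For a fixed $S$, minimizing regret is a Nehari problem, and nonlinear controllers cannot improve on linear ones \cite[Th.~3]{SLGH}, \cite{SLH}. The same is true of nonlinear controllers in $\mathcal H_\infty$ control \cite{KP}.

Regret was introduced in order to obtain controllers that do well in any environment, but the outcome still depends heavily on $S$. For the helicopter model HE1 in \cite[Table~1]{SLH}, the regret-optimal controller has competitive ratio $6.4\times10^4$, while the optimal ratio is $3.13$.

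There are several ways to hedge. Multi-objective synthesis \cite{SGC} imposes finitely many specifications and searches over linear controllers. Distributionally robust regret \cite{KHMH,FB} bounds an expectation over a set of disturbance laws. Online learning methods \cite{GASH,Xu} compete with many policies at once, for bounded disturbances and with an additive term that grows with the horizon. These approaches leave the following question open.
\begin{center}
\textit{What can one causal controller guarantee for a whole family of disturbance models?}
\end{center}

We show that the answer is governed by pairs of models. Add the spectra of two filters in the family, solve the Nehari problem for the sum, and let $\Gamma$ be the supremum of the resulting values. No controller has regret below $\Gamma/2$. Conversely, a memoryless rule that combines the outputs of the pairwise controllers has regret $O(d)\,\Gamma$, where $d$ is the order of the models, \emph{however large the family is}. For $k$ models, a second rule has regret $O(\log k)\,\Gamma$. Neither factor can be improved, and there is no additive term. A linear controller, in contrast, must cope with the superposition of all the models. We use the result to construct one controller for all scalar weights of a given order. We also determine, within a factor of two, the price of optimizing regret and competitive ratio together.

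Pairwise conditions have appeared in related problems. The closest work is on minimax estimation for a finite set of linear systems \cite{KR,Kj}, where Kjellqvist bounds the error at a single time using Riccati recursions for pairs of models. Estimation under sensor attacks is likewise governed by pairs of attacked sets \cite{FTD,NM}. In statistics, Cai and Low \cite{CL} and Juditsky and Nemirovski \cite{JN} estimate a linear functional on a finite union of convex sets by combining estimators built for pairs. We borrow that idea. The new difficulty is that errors accumulate over an infinite horizon, and a different wrong model, out of infinitely many, can mislead the controller at every step. Theorem~\ref{th:maximal} bounds the total damage in terms of the order of the models alone.

Section~\ref{sec:setting} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} gives the examples behind the lower bounds. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} concludes.

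\section{The Setting and Problem Formulation}\label{sec:setting}
We first state the control problem, and then put it in an operator form that covers other information patterns.

\subsection{Notation}
Signals are real vector sequences indexed by $\mathbb Z$. The symbol $\|\cdot\|$ denotes the Euclidean norm, the $\ell_2$ norm or the induced norm, and $\|\cdot\|_F$ is the Frobenius norm. The operator $\tau_t$ sets all entries after time $t$ to zero. A transfer matrix is \emph{stable} if it is real rational and proper, with all poles in $|z|<1$. Its \emph{degree} is its McMillan degree. We often regard a stable function as a power series in the delay $\zeta=z^{-1}$, analytic on $|\zeta|\le1$. The mean of $f$ over the unit circle is $\int f$.

\subsection{The state-space setting}
The plant and the cost are
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad \cost=\sum_{t\in\mathbb Z}\big(x_t^*Qx_t+u_t^*Ru_t\big),
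\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t\in\mathbb R^p$, $w\in\ell_2$, $Q,R\succ0$, and $(A,B_u)$ is stabilizable. A policy $\pi$ chooses $u_t$ as an arbitrary function of $\{w_s\}_{s<t}$. Let $\OPT(w)$ be the least cost attainable with full knowledge of $w$, and let $\reg(\pi;w)=\cost(\pi;w)-\OPT(w)$.

Let $P$ be the stabilizing solution of the LQR Riccati equation. Put $R_e=R+B_u^*PB_u$, $K=R_e^{-1}B_u^*PA$, and
\[
F=(A-B_uK)^*,\qquad G=PB_w,\qquad H=-R_e^{-1/2}B_u^*.
\]
We use $v_t=R_e^{1/2}(u_t+Kx_t)$ as the decision variable and identify a policy with a strictly causal map $w\mapsto v$. Completing the square as in \cite{SLGH} (see Appendix~\ref{app:identities}) gives
\begin{equation}\label{eq:square}
\reg(\pi;w)=\|v-Vw\|^2,\qquad (Vw)_t=\sum_{l\ge0}HF^lG\,w_{t+l}.
\end{equation}

A \emph{disturbance model} is a stable matrix $S$ with $p$ rows whose spectrum $\Psi=SS^*$ is positive definite on the unit circle.

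\begin{problem}[Unknown disturbance model]\label{prob:main}
Given a family $\{S_i\}$ of disturbance models, find the infimum of $\gamma^2$ such that one policy $\pi$ satisfies
\[
\reg(\pi;S_i\nu)\le\gamma^2\|\nu\|^2\qquad\text{for all $i$ and all }\nu\in\ell_2 .
\]
\end{problem}
The policy is not told $i$. Rescaling the $S_i$ assigns a different target to each model. The family $\{I\}$ gives the problem solved in \cite{SLGH}.

\subsection{The problem in operator form}\label{subsec:op}
A \emph{model} is a pair $\m=(C,T)$ of stable matrices with a common input $\nu$, where $C$ has full row rank on the unit circle. The controller observes $y=C\nu$ and would like to output $T\nu$. The \emph{order} of $\m$ is the degree of $\left[\begin{smallmatrix}C\\T\end{smallmatrix}\right]$. Let $\M=\{\m_i=(C_i,T_i)\}$ be a family of models with common output dimensions. A policy is any map $\pi:y\mapsto v$ on $\ell_2$ such that $v_t$ depends only on $\tau_ty$. We define $\Regret(\M)$ as the infimum of $\gamma^2$ such that some policy satisfies
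\begin{equation}\label{eq:spec}
\|\pi(C_i\nu)-T_i\nu\|\le\gamma\|\nu\|\qquad\text{for all $i$ and all }\nu\in\ell_2 .
\end{equation}
The same infimum over linear, possibly time-varying, policies is $\Regret_{\rm lin}(\M)$. Three problems have this form.

\emph{Full information.} In Problem~\ref{prob:main} the observation is $z^{-1}S\nu$ and the target is $VS\nu$. The matrix $VS$ has at most $n$ poles outside the unit disc, counting those at infinity. A coprime factorization with an inner denominator \cite{ZDG} gives a square stable all-pass $U$ of degree at most $n$ such that $VSU$ is stable. Since $U$ is unitary on $\ell_2$, we may replace $\nu$ by $U\nu$. A disturbance model of degree $r$ thus becomes the model $(z^{-1}SU,\,VSU)$, of order
\begin{equation}\label{eq:order}
d\le 2n+p+r.
\end{equation}

\emph{Measurement feedback.} Suppose that the controller sees $C_yx_t+D_yw_t$, with $(A,C_y)$ detectable. Run a stable observer with state $\hat x$. Its error $\tilde x=x-\hat x$ is a stable function of $w$ alone. As in the Youla parametrization, take the residual $C_y\tilde x+D_yw$ as the observation and $R_e^{1/2}(u+K\hat x)$ as the decision. By \eqref{eq:square} the target is $Vw-R_e^{1/2}K\tilde x$. If the residual has a positive definite spectrum, the same all-pass substitution gives a model of order at most $3n+r$.

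\emph{Filtering.} Read directly, \eqref{eq:spec} is $\mathcal H_\infty$ filtering for a stable system whose entire dynamics are uncertain.

\subsection{The Nehari problem}
The \emph{Hankel norm} of a model measures how large the target can be before anything has been observed:
\begin{equation}\label{eq:h}
h(\m)=\sup\{\|\tau_0T\nu\|:\ \|\nu\|\le1,\ \tau_0C\nu=0\}.
\end{equation}
By time invariance, any other time may replace $0$. The next lemma is the classical two-block form of Nehari's theorem \cite{Nehari,Francis}. Appendix~\ref{app:nehari} recalls its derivation.

\begin{lemma}[One model]\label{lem:nehari}
Let $\m=(C,T)$ have order $d$. Then $\Regret(\{\m\})=h(\m)^2$. For every $\gamma>h(\m)$ there is a stable $L$ of degree at most $d$ with $\|LC-T\|<\gamma$.
\end{lemma}

The \emph{sum} $\m_i\oplus\m_j=([C_i\ C_j],[T_i\ T_j])$ describes two models acting at the same time, with separate inputs.

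Under full information, the Hankel norm depends only on the spectrum $\Psi$. We write it as $h(\Psi)$, and as $h(\psi)$ when $\Psi=\psi I$. It is nondecreasing in $\Psi$, and the sum of two models has spectrum $\Psi_i+\Psi_j$. Let $\Psi=\hat S\hat S^*$ be the canonical factorization, in which $\hat S=\sum_l\hat S_l\zeta^l$ and its inverse are stable. Appendix~\ref{app:identities} shows that
\begin{equation}\label{eq:gramian}
h(\Psi)^2=\lambda_{\max}(Z\Pi_\Psi),
\end{equation}
where
\[
Z=F^*ZF+H^*H,\qquad \Pi_\Psi=F\Pi_\Psi F^*+G_\Psi G_\Psi^*,\qquad G_\Psi=\sum_{l\ge0}F^lG\hat S_l .
\]
For $\Psi=I$ this is the formula of \cite[Th.~4]{SLGH}. We call the plant \emph{nontrivial} if $h(I)>0$.

\section{Main results}\label{sec:main}
Section~\ref{subsec:pairs} treats general families of models. Section~\ref{subsec:ss} applies the outcome to the LQR problem.

\subsection{Reduction to pairwise Nehari problems}\label{subsec:pairs}
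\begin{theorem}[Pairs determine the regret]\label{th:main}
Let $\M$ be a family of $k\ge2$ models of order at most $d$, where $d\ge1$ and $k$ may be infinite. Put
\[
\Gamma=\sup_{i\ne j}\,h(\m_i\oplus\m_j)^2 .
\]
Then
\begin{equation}\label{eq:main}
\tfrac12\,\Gamma\ \le\ \Regret(\M)\ \le\ \min\{100\,d,\ 900(1+\ln k),\ k-1\}\,\Gamma .
\end{equation}
For every $\ell\ge1$ there is an instance of Problem~\ref{prob:main} with $k=2^\ell$, $d\le2\ell+1$ and $\Regret(\M)\ge \ell\,\Gamma/3>0$. Hence the largest possible ratio $\Regret(\M)/\Gamma$ is $\Theta(\min\{d,\log k\})$.
\end{theorem}

In particular, a family of bounded order admits a controller with finite regret if and only if $\Gamma<\infty$. In Problem~\ref{prob:main},
\[
\Gamma=\sup_{i\ne j}\lambda_{\max}\big(Z\,\Pi_{\Psi_i+\Psi_j}\big),
\]
so each pair requires one spectral factorization and linear matrix equations.

The controller behind the bound $100\,d\,\Gamma$ is the following. Fix $\gamma^2>\Gamma$. Let $L_{ij}=L_{ji}$ be the linear controller that Lemma~\ref{lem:nehari} gives for $\m_i\oplus\m_j$, and let $L_{ii}$ be the one it gives for $\m_i$. At time $t$, let $\mathcal K_i$ be the closed convex hull of the points $(L_{ij}y)_t$ as $j$ varies. Let $\rho_i\in[0,\infty]$ be the radius of the smallest ball containing $\mathcal K_i$. The controller outputs
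\begin{equation}\label{eq:rule}
v_t=\text{the point of least norm in }\bigcap_i\{v:\ \dist(v,\mathcal K_i)\le\rho_i\}.
\end{equation}
This set is never empty. The policy is time-invariant and homogeneous, and it does not try to identify the model. For three models one can simply take the coordinatewise median of the three pairwise controllers.

If $\m_i$ is the true model, every $L_{ij}$ has a small total error. The rule \eqref{eq:rule}, however, is exposed at each time to the worst $j$ at that time. The following inequality controls this loss.

\begin{theorem}[Maximal inequality]\label{th:maximal}
Let $\nu\in\ell_2$, and let $f$ range over all stable matrices of degree at most $D$ that act on $\nu$ and have $\|f\|\le1$. Then
\begin{equation}\label{eq:maximal}
\sum_{t\in\mathbb Z}\ \sup_f\|(f\nu)_t\|^2\le(8D+1)\,\|\nu\|^2 .
\end{equation}
\end{theorem}

A different system may be chosen at every time, with poles arbitrarily close to the unit circle. The constant does not depend on the numbers of inputs and outputs. It cannot be smaller than $D+1$, as an impulse and the delays $1,z^{-1},\dots,z^{-D}$ show. For a single system, a related comparison of peak and energy gains is due to Boyd and Doyle \cite{BD}.

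We next ask how far the optimality of linear controllers extends beyond one model.

\begin{theorem}[Linear controllers]\label{th:linear}
(i) For $k<\infty$ models,
\begin{equation}\label{eq:linear}
\tfrac1k\,h(\m_1\oplus\dots\oplus\m_k)^2\le\Regret_{\rm lin}(\M)\le h(\m_1\oplus\dots\oplus\m_k)^2 .
\end{equation}
In particular, $\Regret_{\rm lin}(\M)\le2\Regret(\M)$ when $k=2$.

(ii) For every nontrivial plant there is $c>0$ such that, for all $r\ge1$, the three disturbance models
\[
(2+z^{-1})^rI,\qquad(2-z^{-1})^rI,\qquad7^{r/2}I
\]
satisfy $\Regret_{\rm lin}(\M)\ge c\,e^{cr}\Regret(\M)$.
\end{theorem}

Thus a low-pass, a high-pass and a white model already suffice for the median of three linear controllers to beat every linear controller by an arbitrarily large factor.

\subsection{The state-space setting}\label{subsec:ss}
Let $\mathcal W_r$ be the set of all scalar stable filters of degree at most $r$ that have a stable inverse. A designer who is told the weight $s\in\mathcal W_r$ can guarantee $\reg(\pi;w)\le\gamma^2\|s^{-1}w\|^2$ for every $\gamma>h(|s|^2)$, and for no $\gamma<h(|s|^2)$. The \emph{price of not knowing the weight}, $\kappa_r$, is the infimum of $\kappa$ such that one policy satisfies
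\begin{equation}\label{eq:universal}
\reg(\pi;w)\le\kappa\,\inf_{s\in\mathcal W_r}h(|s|^2)^2\,\|s^{-1}w\|^2\qquad\text{for all }w\in\ell_2 .
\end{equation}
The weight on the right is chosen in hindsight for each $w$.

\begin{theorem}[One controller for all weights]\label{th:weights}
Let the plant be nontrivial and let $r\ge1$.

(i) $\kappa_r\le1600\,(n+p)\,r\,2^{16r}$.

(ii) If $n=m=p=1$, then
\[
\tfrac12\,\Lambda^r\le\kappa_r\le800\,r\,\Lambda^r,\qquad\Lambda=e^{8\mathsf G/\pi}\approx10.3,
\]
where $\mathsf G=\sum_{l\ge0}(-1)^l(2l+1)^{-2}$ is Catalan's constant.

(iii) If $r\ge2$, no linear policy satisfies \eqref{eq:universal} with a finite $\kappa$.
\end{theorem}

The bound in (i) involves no norms, condition numbers or pole locations, of either the plant or the weights. Its constants have not been optimized. Part (ii) shows that exponential growth in $r$ is unavoidable, and gives the exact rate for scalar plants.

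\begin{remark}
Take $s=1/a$, where $a(\zeta)=\prod_{l\le r}(1-\beta_l\zeta)$ is real and $|\beta_l|<1$. By \eqref{eq:gramian}, $h(|s|^2)$ is bounded uniformly in the $\beta_l$. By continuity, the controller of Theorem~\ref{th:weights} satisfies $\reg(\pi;w)\le c\|aw\|^2$ for every such $a$ with $|\beta_l|\le1$, where $c$ depends only on the plant and $r$. The choice $a=1-\zeta$ is a pathlength bound. For $r\ge2$, a burst of a unit sinusoid causes a total regret that is bounded independently of its duration and of its unknown frequency.
\end{remark}

Finally, consider regret and competitive ratio together. When $B_w$ has full column rank, $\OPT(w)=\|Mw\|^2$ for a square stable $M$ of degree at most $n$ with a stable inverse \cite{GHcomp,SLH}. The optimal regret is $\gamma_1^2=h(I)^2$. The optimal competitive ratio is $1+\gamma_2^2$, where $\gamma_2=h((M^*M)^{-1})$. Let $\kappa_{\rm cr}$ be the infimum of $\kappa$ such that one policy satisfies
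\begin{equation}\label{eq:both}
\reg(\pi;w)\le\kappa\min\{\gamma_1^2\|w\|^2,\ \gamma_2^2\OPT(w)\}\qquad\text{for all }w\in\ell_2 .
\end{equation}

\begin{theorem}[Regret and competitive ratio]\label{th:cr}
Let the plant be nontrivial, let $B_w$ have full column rank, and put $\Psi=\gamma_1^{-2}I+\gamma_2^{-2}(M^*M)^{-1}$. Then
\[
\tfrac12\lambda_{\max}(Z\Pi_\Psi)\le\kappa_{\rm cr}\le\lambda_{\max}(Z\Pi_\Psi),
\]
and the upper bound holds with linear controllers. Over plants with $n$ states and $p=1$, the supremum of $\kappa_{\rm cr}$ is $e^{\Theta(n)}$. Over plants with $n=p=2$, it is infinite.
\end{theorem}

A conflict between static regret and competitive ratio is known in smoothed online optimization \cite{Andrew}. Here the two criteria conflict although they share the same clairvoyant benchmark.

\section{Examples}\label{sec:examples}
The examples below prove the sharpness claims in Theorems~\ref{th:main} and~\ref{th:cr}.

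\subsection{Sharpness of the factor}\label{subsec:sharp}
Let $w_t$ have coordinates $w_t^{(0)},\dots,w_t^{(\ell)}$, put $\sigma_t=\sum_{l=1}^\ell w_t^{(l)}$, and take $x_{t+1}=u_t+\sigma_t$ with $Q=R=1$. The regret is $\frac12\|\hat\sigma-\sigma\|^2$, where $\hat\sigma=-2u$ is a strictly causal prediction of $\sigma$. For each $\theta\in\{\pm1\}^\ell$, define a disturbance model with input $(\nu,\eta)$ by
\[
w_t=(\nu_t,\ \theta_1\nu_{t-1},\ \dots,\ \theta_\ell\nu_{t-\ell})+\epsilon\eta_t .
\]
Since $V$ is static, no all-pass factor is needed, and the order is at most $p+\ell=2\ell+1$.

Consider the sum of two models $\theta\ne\theta'$ with scalar inputs $\nu,\nu'$, and let $a$ be the first index with $\theta_a\ne\theta'_a$. For $\epsilon=0$,
\[
w_t^{(l)}=\theta_lw^{(0)}_{t-l}\quad\text{if }\theta_l=\theta_l',\qquad\qquad
w_t^{(l)}=\theta_l\theta_a\,w^{(a)}_{t-l+a}\quad\text{if }\theta_l\ne\theta_l'.
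\]
These formulas predict every coordinate $l\ne a$ from the strict past. Predict coordinate $a$ by zero. The resulting error in $\sigma_t$ is $\pm(\nu-\nu')_{t-a}$, so the regret is at most $\|\nu\|^2+\|\nu'\|^2$. The predictor does not depend on $\epsilon$, and there are finitely many pairs. Lemma~\ref{lem:nehari} therefore gives $\Gamma\le3/2$ for small $\epsilon>0$.

Now let $\nu$ be the unit impulse at time $0$, let $\eta=0$, and draw $\theta$ uniformly. For $1\le t\le\ell$ we have $\sigma_t=\theta_t$, while the observed past depends only on $\theta_1,\dots,\theta_{t-1}$. Every policy has expected regret at least $\ell/2$. Hence $\Regret(\M)\ge\ell/2\ge\ell\,\Gamma/3$, and $\Gamma>0$ by \eqref{eq:main}.

\subsection{Regret against competitive ratio}\label{subsec:crex}
\emph{Two states.} Take $Q=I$, $R=1$, $\alpha>0$ and
\[
x^{(1)}_{t+1}=w^{(1)}_t,\qquad x^{(2)}_{t+1}=\alpha x^{(1)}_t+u_t+w^{(2)}_t .
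\]
With $\sigma_t=\alpha w^{(1)}_{t-1}+w^{(2)}_t$, we have $\OPT=\|w^{(1)}\|^2+\frac12\|\sigma\|^2$ and $\reg=2\|u+\sigma/2\|^2$. The policy $u_t=-\alpha w^{(1)}_{t-1}/2$ shows that $\gamma_1^2\le1/2$, and the policy $u=0$ shows that $\gamma_2^2\le1$.

Let $w^{(1)}_{-1}=1$, let $w^{(2)}_0$ be $0$ or $-\alpha$, and let all other entries vanish. A policy uses the same $u_0$ in both cases. Then \eqref{eq:both} gives $2(u_0+\alpha/2)^2\le\kappa/2$ in the first case and $2u_0^2\le\kappa$ in the second. Thus $\kappa_{\rm cr}\ge\alpha^2/(1+\sqrt2)^2$, which is unbounded in $\alpha$.

\emph{A scalar disturbance.} Start with $x_{t+1}=u_t+w_t$ and unit weights. Here \eqref{eq:gramian} reads $h(\psi)^2=\frac12\exp\int\ln\psi$. Append $n-1$ uncontrolled states that store $w_{t-1},\dots,w_{t-n+1}$. Give them the weight $I+\alpha qq^*$, where $q$ is the coefficient vector of $(1+\zeta/2)^{n-2}$. The regret is unchanged, while
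\[
|M|^2=n-\tfrac12+\alpha|1+\zeta/2|^{2(n-2)}.
\]
With $\mu=\exp\int\ln|M|^2$, the spectrum in Theorem~\ref{th:cr} is $\Psi=2+2\mu|M|^{-2}$. Since $\int\ln|1+\zeta/2|=0$, letting $\alpha\to\infty$ gives
\[
h(\Psi)^2\ \longrightarrow\ \exp\int\ln\big(1+|1+\zeta/2|^{-2(n-2)}\big)\ \ge\ e^{c(n-2)},
\]
where $c=\int\max\{0,-2\ln|1+\zeta/2|\}>0$.

\section{Proofs}\label{sec:proofs}
We prove the maximal inequality first, then the reduction to pairs, and then its consequences.

\subsection{The maximal inequality (Proof of Theorem~\ref{th:maximal})}
We use three classical facts.
\begin{itemize}
\item[(a)] \emph{Bounded real lemma} \cite{ZDG}. A stable matrix of norm at most one has a minimal realization whose system matrix is a contraction.
\item[(b)] \emph{Von Neumann's inequality with matrix coefficients} \cite{Paulsen}. If $\mathsf A$ is a contraction and $f=\sum_lf_l\zeta^l$ is stable, then $\|\sum_lf_l\otimes\mathsf A^l\|\le\|f\|$.
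\item[(c)] \emph{The one-sided Hardy--Littlewood inequality} \cite{HL}. For a scalar sequence $g$, the sequence $g^\sharp_t=\sup_{N\ge1}\frac1N\sum_{l=1}^N|g_{t-l}|$ satisfies $\|g^\sharp\|\le2\|g\|$.
\end{itemize}
We linearize the supremum and estimate a Gram matrix, following the method of Kolmogorov, Seliverstov and Plessner \cite{Zygmund}.

Multiplying $f$ on the left by a unit row vector increases neither its degree nor its norm, so we may assume that $f$ is a row. Fix a finite set $J$ of times and, for each $t\in J$, an admissible row $f^t=\sum_lf^t_l\zeta^l$. It suffices to show that the operator
\[
(\mathcal A\nu)_t=\sum_{l\ge0}f^t_l\,\nu_{t-l},\qquad t\in J,
\]
satisfies $\|\mathcal A\mathcal A^*\|\le8D+1$. For $\delta=t-s\ge0$,
\[
(\mathcal A\mathcal A^*)_{ts}=\sum_{l\ge0}f^t_{l+\delta}\,(f^s_l)^* .
\]
The diagonal entries are at most one. We now bound the entries with $\delta\ge1$ by a quantity that does not involve $f^s$.

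By (a), $f^t_l=\mathsf c\mathsf A^{l-1}\mathsf B$ for $l\ge1$, where $\mathsf A$ has dimension at most $D$ and
\[
\mathsf A^*\mathsf A+\mathsf c^*\mathsf c\preceq I,\qquad \mathsf A\mathsf A^*+\mathsf B\mathsf B^*\preceq I .
\]
Telescoping these inequalities and taking traces gives
\begin{equation}\label{eq:traces}
\sum_{a\ge0}\|\mathsf c\mathsf A^a\|^2\le D,\qquad\sum_{b\ge0}\|\mathsf A^b\mathsf B\|_F^2\le D .
\end{equation}
The terms of both series are nonincreasing, because $\mathsf A$ is a contraction. Put $a=\lfloor(\delta-1)/2\rfloor$ and $b=\lceil(\delta-1)/2\rceil$. With $\operatorname{vec}$ denoting the stacking of columns,
\[
(\mathcal A\mathcal A^*)_{ts}
=\mathsf c\mathsf A^a\sum_{l\ge0}\mathsf A^l(\mathsf A^b\mathsf B)(f^s_l)^*
=\mathsf c\mathsf A^a\Big(\sum_{l\ge0}f^s_l\otimes\mathsf A^l\Big)\operatorname{vec}(\mathsf A^b\mathsf B).
\]
By (b),
\[
|(\mathcal A\mathcal A^*)_{ts}|\le\phi_t(\delta):=\|\mathsf c\mathsf A^a\|\,\|\mathsf A^b\mathsf B\|_F .
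\]
The sequence $\phi_t$ is nonincreasing. By \eqref{eq:traces} and the Cauchy--Schwarz inequality,
\[
\sum_{\delta\ge1}\phi_t(\delta)\le2\sum_{a\ge0}\|\mathsf c\mathsf A^a\|\,\|\mathsf A^a\mathsf B\|_F\le2D .
\]
A nonincreasing summable sequence is a nonnegative combination of indicators of intervals $\{1,\dots,N\}$. Hence $\sum_{\delta\ge1}\phi_t(\delta)|g_{t-\delta}|\le2Dg^\sharp_t$. For $g$ supported on $J$, symmetry and (c) now give
\[
g^*\mathcal A\mathcal A^*g\le\|g\|^2+2\sum_t|g_t|\cdot2Dg_t^\sharp\le(1+8D)\|g\|^2 .
\]
This proves the theorem. \hfill$\square$

\subsection{Reduction to pairs (Proof of Theorem~\ref{th:main})}
\emph{The lower bound.} Let $\pi$ satisfy \eqref{eq:spec}, and suppose that $\tau_0(C_i\nu+C_j\nu')=0$. The observations $C_i\nu$ and $C_j(-\nu')$ agree up to time $0$, so the outputs of $\pi$ also agree up to time $0$. By the triangle inequality,
\[
\|\tau_0(T_i\nu+T_j\nu')\|\le\gamma\|\nu\|+\gamma\|\nu'\|\le\sqrt2\,\gamma\,\|(\nu,\nu')\| .
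\]
Thus $\Gamma\le2\gamma^2$.

For the upper bounds, assume $\Gamma<\infty$ and fix $\gamma^2>\Gamma$. Setting one input to zero in \eqref{eq:h} shows that $h(\m_i)\le h(\m_i\oplus\m_j)$. Lemma~\ref{lem:nehari} therefore supplies stable $L_{ij}=L_{ji}$ of degree at most $2d$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:E}
E_{ij}:=L_{ij}C_i-T_i\quad\text{has norm at most $\gamma$ and degree at most $3d$.}
\end{equation}
In each of the three arguments below, the conclusion follows on letting $\gamma^2\downarrow\Gamma$.

\emph{The factor $100d$.} We first check that the set in \eqref{eq:rule} is nonempty. An index with $\rho_i=\infty$ imposes no constraint, and every other index contributes a compact convex set. Among finitely many of the latter, let $j$ have the smallest radius. The center of the smallest ball containing $\mathcal K_j$ is within $\rho_j\le\rho_i$ of the point $(L_{ij}y)_t\in\mathcal K_j\cap\mathcal K_i$, for each of these indices $i$. So the sets have the finite intersection property. Their intersection is nonempty, closed and convex, and \eqref{eq:rule} defines a causal policy.

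Let $y=C_i\nu$ and $e_t=\sup_j\|(E_{ij}\nu)_t\|$. The set $\mathcal K_i$ lies in the ball of radius $e_t$ about $(T_i\nu)_t$. Hence $\rho_i\le e_t$ and $\|v_t-(T_i\nu)_t\|\le2e_t$. By \eqref{eq:E} and Theorem~\ref{th:maximal},
\[
\|v-T_i\nu\|^2\le4\sum_te_t^2\le4(24d+1)\gamma^2\|\nu\|^2\le100\,d\,\gamma^2\|\nu\|^2 .
\]

\emph{The factor $k-1$.} In each coordinate, let $v_t=\max_i\min_{j\ne i}(L_{ij}y)_t$. A similar max--min formula is used in \cite{JN}. Since $L_{ij}=L_{ji}$, for every $i$ this value lies between $\min_{j\ne i}(L_{ij}y)_t$ and $\max_{j\ne i}(L_{ij}y)_t$. For $y=C_i\nu$ it follows that
\[
\|v-T_i\nu\|^2\le\sum_{j\ne i}\|E_{ij}\nu\|^2\le(k-1)\gamma^2\|\nu\|^2 .
\]

\emph{The factor $900(1+\ln k)$.} This rule combines comparisons in the style of Lepskii \cite{Lepski} with the harmonic-sum argument for uniform task systems \cite{BLS}. Put
\[
c^i=L_{ii}y,\qquad a_i(t)=\min\{\|\nu\|:\ \tau_tC_i\nu=\tau_ty\}.
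\]
The minimum exists because $C_i$ maps onto $\ell_2$. It depends only on $\tau_ty$ and is nondecreasing in $t$. Let $\nu^i$ attain it. By causality, $\|\tau_t(c^i-T_i\nu^i)\|\le\gamma a_i(t)$. Also $\tau_t(C_i\nu^i-C_j\nu^j)=0$, so \eqref{eq:h} gives $\|\tau_t(T_i\nu^i-T_j\nu^j)\|\le\gamma(a_i(t)+a_j(t))$. Therefore
\begin{equation}\label{eq:close}
\|\tau_t(c^i-c^j)\|\le2\gamma\,\big(a_i(t)+a_j(t)\big).
\end{equation}

Let $b(t)$ be the least element of $\{0\}\cup\{2^l:l\in\mathbb Z\}$ that is at least $\min_ja_j(t)$. Call $j$ \emph{active} at time $t$ if $a_j(t)\le b(t)$. The policy outputs the average $v_t$ of the points $c^j_t$ over the active $j$.

Let $y=C_i\nu$ and fix a time $N$. The function $b(\cdot)$ is nondecreasing, and $\bar b:=b(N)\le2\|\nu\|$. For each value $b$ that it takes up to time $N$, let $J_b=\{t\le N:b(t)=b\}$. Let $t_b$ be the last time in $J_b$, and let $i_b$ be active at $t_b$. During $J_b$ the active set only shrinks, so $i_b$ is active throughout $J_b$.

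List the indices that are ever active in $J_b$ in decreasing order of their last active time in $J_b$. While the $l$th index is active, at least $l$ indices are active. Apply \eqref{eq:close} to that index and $i_b$, at its last active time. By convexity of the squared norm,
\[
\sum_{t\in J_b}\|v_t-c^{i_b}_t\|^2\le\sum_{l=1}^k\frac{(4\gamma b)^2}{l}\le16\gamma^2b^2(1+\ln k).
\]
Define $\tilde c_t=c_t^{i_b}$ for $t\in J_b$. Since $\sum_bb^2\le\frac43\bar b^2$,
\begin{equation}\label{eq:phase}
\|\tau_N(v-\tilde c)\|\le10\gamma\sqrt{1+\ln k}\,\|\nu\| .
\end{equation}
For $b<\bar b$, let $b^+=b(t_b+1)\ge2b$ be the next value. Then
\[
\tau_N(\tilde c-c^{i_{\bar b}})=\sum_{b<\bar b}\tau_{t_b}\big(c^{i_b}-c^{i_{b^+}}\big),
\]
since at each time the sum is finite and telescopes. By \eqref{eq:close}, the term indexed by $b$ has norm at most $2\gamma(b+b^+)\le3\gamma b^+$. The whole sum has norm at most $6\gamma\bar b\le12\gamma\|\nu\|$. Finally,
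\[
\|\tau_N(c^{i_{\bar b}}-c^i)\|\le2\gamma(\bar b+\|\nu\|)\le6\gamma\|\nu\|,\qquad\|c^i-T_i\nu\|\le\gamma\|\nu\| .
\]
Adding these bounds to \eqref{eq:phase} and letting $N\to\infty$ gives $\|v-T_i\nu\|\le29\gamma\sqrt{1+\ln k}\,\|\nu\|$.

Sharpness was shown in Section~\ref{subsec:sharp}. \hfill$\square$

\subsection{Linear controllers (Proof of Theorem~\ref{th:linear})}
(i) A linear controller for the sum of the models is at least as good for each summand. This and Lemma~\ref{lem:nehari} give the upper bound. Conversely, a linear $\pi$ that satisfies \eqref{eq:spec} has
\[
\Big\|\pi\Big(\sum_iC_i\nu^i\Big)-\sum_iT_i\nu^i\Big\|\le\gamma\sum_i\|\nu^i\|\le\sqrt k\,\gamma\,\|(\nu^1,\dots,\nu^k)\| .
\]
Lemma~\ref{lem:nehari} gives the lower bound. For $k=2$ we obtain $\Regret_{\rm lin}(\M)\le\Gamma\le2\Regret(\M)$.

(ii) Formula \eqref{eq:gramian} depends only on the sequence $HF^lG$, which is nonzero. We may thus take $(F,G,H)$ minimal, so that $Z\succ0$ and $\Pi_I\succ0$. For a scalar spectrum $\psi$ with canonical factor $\hat s(\zeta)$, we have $G_\psi=\hat s(F)G$. Hence
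\begin{equation}\label{eq:scalar}
h(\psi)=\|Z^{1/2}\,\hat s(F)\,\Pi_I^{1/2}\|,
\end{equation}
which is comparable to $\|\hat s(F)\|$ up to constants of the plant. Inside the disc, $\ln|\hat s|^2$ is the Poisson integral of $\ln\psi$.

The three spectra are $\psi_1^r,\psi_2^r,\psi_3^r$, where $\psi_{1,2}=5\pm4\cos\omega$ and $\psi_3=7$. Let $g$ be the Poisson integral of $\ln\max\{\psi_1,\psi_2,\psi_3\}$, and let $g_{ij}$ be that of $\ln\max\{\psi_i,\psi_j\}$. Each $\psi_i$ is strictly the largest on some arc, so $g>g_{ij}$ throughout the open disc. Let $\bar g$ be the maximum of $g$ over the eigenvalues of $F$. There is $c_0>0$ such that all $g_{ij}\le\bar g-c_0$ on small circles around these eigenvalues.

The canonical factor of $\psi_i^r+\psi_j^r$ satisfies $|\hat s|^2\le2e^{rg_{ij}}$. Cauchy's formula for $\hat s(F)$ on the small circles, together with \eqref{eq:scalar}, gives $\Gamma\le c_1e^{r(\bar g-c_0)}$. The canonical factor of $\sum_i\psi_i^r$ satisfies $|\hat s|^2\ge e^{rg}$. Bounding $\|\hat s(F)\|$ below by its spectral radius gives $h(\sum_i\psi_i^r)^2\ge c_2e^{r\bar g}$. The constants $c_1,c_2>0$ do not depend on $r$. The claim follows from \eqref{eq:linear} and $\Regret(\M)\le2\Gamma$. \hfill$\square$

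\subsection{One controller for all weights (Proofs of Theorems~\ref{th:weights} and~\ref{th:cr})}
Two scalar weights of bounded degree are always compatible, whatever the plant. The next lemma is proved in Appendix~\ref{app:pair}.

\begin{lemma}[Two scalar weights]\label{lem:pair}
For $r\ge1$ and $s_1,s_2\in\mathcal W_r$,
\[
h(|s_1|^2+|s_2|^2)\le\sqrt2\;2^{8r}\,\big(h(|s_1|^2)+h(|s_2|^2)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:weights}]
By monotonicity, $h(|s|^2)>0$ for $s\in\mathcal W_r$. The number $\kappa_r$ equals $\Regret(\M)$ for the family of disturbance models $sI$ with $s\in\mathcal W_r$ and $h(|s|^2)=1$. By \eqref{eq:order}, their order is at most $2n+p+pr\le2(n+p)r$.

(i) Lemma~\ref{lem:pair} gives $\Gamma\le8\cdot2^{16r}$. Apply Theorem~\ref{th:main}.

(ii) We show that $\Lambda^r\le\Gamma\le2\Lambda^r$, which suffices by Theorem~\ref{th:main}. Here $F\in(-1,1)$, and \eqref{eq:scalar} reads $h(\psi)=h(1)|\hat s(F)|$. A real automorphism of the disc preserves $\mathcal W_r$ and canonical factors, so we may assume $F=0$. Then $\Gamma$ is the supremum of $\exp\int\ln(|s_1|^2+|s_2|^2)$ over distinct $s_1,s_2\in\mathcal W_r$ with $|s_1(0)|=|s_2(0)|=1$. For such a pair $\int\ln|s_1|=\int\ln|s_2|=0$, so
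\[
\int\ln\max\{|s_1|^2,|s_2|^2\}=\int\big|\ln|s_1/s_2|\big| .
\]
The sum of two positive numbers lies between their maximum and twice their maximum. It remains to show that the supremum of the last integral is $8r\mathsf G/\pi$.

Up to sign, $s_1/s_2$ is a product of $2r$ factors $(1-\beta\zeta)/(1-\alpha\zeta)$ with $|\alpha|,|\beta|<1$. Let
\[
\Phi(\alpha,\beta)=\int\Big|\ln\Big|\frac{1-\beta\zeta}{1-\alpha\zeta}\Big|\Big| .
\]
As a function of $\alpha$, $\ln|1-\alpha\zeta|$ is the Poisson integral of its boundary values. By convexity, $\Phi$ is bounded by its supremum over $|\alpha|=|\beta|=1$. After a rotation, $\alpha=e^{-\ii\varphi}$ and $\beta=e^{\ii\varphi}$ with $0\le\varphi\le\pi$. At $\zeta=e^{\ii\omega}$ the logarithm has the sign of $\sin\omega$, and its Fourier series is $2\sum_{l\ge1}\sin(l\omega)\sin(l\varphi)/l$. Therefore
\[
\Phi=\frac4\pi\sum_{l\text{ odd}}\frac{\sin l\varphi}{l^2}.
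\]
Its derivative in $\varphi$ is $\frac2\pi\ln\cot\frac\varphi2$, so its maximum is $4\mathsf G/\pi$, at $\varphi=\pi/2$. Summing over the $2r$ factors gives the bound $8r\mathsf G/\pi$. The bound is approached by
\[
s_1=1/s_2=\Big(\frac{1+\beta\zeta}{1-\beta\zeta}\Big)^r,\qquad\beta\uparrow1 .
\]

(iii) For $0<\beta<1$ and real $\varphi$, consider
\[
s_\varphi=\frac1{(1-\beta e^{\ii\varphi}\zeta)(1-\beta e^{-\ii\varphi}\zeta)}\in\mathcal W_2 .
\]
The matrices $(I-\lambda F)^{-1}$ are bounded for $|\lambda|\le1$. By \eqref{eq:scalar}, $h(|s_\varphi|^2)\le c_3$ with $c_3$ independent of $\beta$ and $\varphi$. Also $|s_\varphi|^2\ge\frac14|1-\beta e^{\ii\varphi}\zeta|^{-2}$ on the circle, and the mean of the right side over $\varphi$ is $1/(4(1-\beta^2))$. For a large enough number $k$ of equally spaced angles $\varphi$, we thus have
\[
\frac1k\sum_\varphi|s_\varphi|^2\ge\frac1{5(1-\beta^2)}
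\]
on the whole circle. If a linear policy satisfies \eqref{eq:universal}, then \eqref{eq:linear} and monotonicity give
\[
\kappa c_3^2\ge\frac1k\,h\Big(\sum_\varphi|s_\varphi|^2\Big)^2\ge\frac{h(I)^2}{5(1-\beta^2)} .
\]
Letting $\beta\uparrow1$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cr}]
Condition \eqref{eq:both} is Problem~\ref{prob:main} for the two disturbance models $I/\gamma_1$ and $M^{-1}/\gamma_2$. The two-sided bound follows from Theorem~\ref{th:main}, Theorem~\ref{th:linear}(i) and \eqref{eq:gramian}. If $p=1$, both models lie in $\mathcal W_n$ and have Hankel norm one, so Lemma~\ref{lem:pair} gives $\kappa_{\rm cr}\le8\cdot2^{16n}$. The lower bounds on the two suprema follow from Section~\ref{subsec:crex}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The Nehari problem continues to govern regret when the disturbance model is unknown, provided that it is posed for pairs of models. The loss from pairs to the whole family is linear in the model order, even for infinite families, and at most logarithmic in the number of models. Linear controllers cannot exploit this once there are three models.

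Our results determine the optimal regret up to this factor, and not exactly. They also assume that the cost and the response of the plant to the control input are known. For a finite family the controllers are finite-dimensional, but for an infinite family the rule \eqref{eq:rule} uses infinitely many filters. An efficient implementation of the controller in Theorem~\ref{th:weights} remains open.

\appendices

\section{The state-space identities}\label{app:identities}
A trajectory of finite cost has $x,u\in\ell_2$. Use the Riccati equation and telescope $x_t^*Px_t$ to obtain
\[
\cost=\sum_t\Big(\|v_t\|^2+2(Ax_t+B_uu_t)^*PB_ww_t+w_t^*B_w^*PB_ww_t\Big).
\]
The vector $Ax_t+B_uu_t$ equals $-\sum_{l\ge0}(F^*)^lH^*v_{t-l}$ plus a function of $w$ alone. The cost is therefore $\|v\|^2-2\langle v,Vw\rangle$ plus a function of $w$ alone. Every $v\in\ell_2$ gives a trajectory of finite cost, so \eqref{eq:square} follows.

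Under full information, \eqref{eq:h} is the supremum of $\|\tau_0Vw\|$ over all $w$ that are supported on $t\ge0$ and lie in the image of the unit ball under $S$. This image is $\{w:\langle w,\Psi^{-1}w\rangle\le1\}$, which depends only on $\Psi$ and grows with it. The admissible $w$ are exactly the signals $\hat S\eta$ with $\eta$ supported on $t\ge0$ and $\|\eta\|\le1$. For these,
\[
(Vw)_{-t}=HF^t\sum_{l\ge0}F^lG_\Psi\,\eta_l,\qquad t\ge0 .
\]
This is a Hankel operator with Gramians $Z$ and $\Pi_\Psi$, which proves \eqref{eq:gramian}.

\section{The Nehari problem for one model (Lemma~\ref{lem:nehari})}\label{app:nehari}
The lower bound is the argument of \cite[Th.~3]{SLGH}. A policy that satisfies \eqref{eq:spec} maps $0$ to $0$. If $\tau_0C\nu=0$, its output vanishes up to time $0$, and so $\|\tau_0T\nu\|\le\gamma\|\nu\|$.

For the upper bound, write $h=h(\m)$ and let $\gamma>h$. Factor $C=C_oU$, where $C_o$ is square, $C_o^{\pm1}$ are stable and $UU^*=I$. Put $T_1=TU^*$ and $T_2=T(I-U^*U)$. The condition $\tau_0C\nu=0$ is equivalent to $\tau_0U\nu=0$. Hence
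\[
h=\big\|\,[\,X\ \ \tau_0T_2\,]\,\big\|,\qquad X=\tau_0T_1(I-\tau_0).
\]
By time invariance, $\|T_2\|=\|\tau_0T_2\|\le h$. So $\gamma^2I-T_2T_2^*=YY^*$ with $Y^{\pm1}$ stable, and
\[
XX^*\preceq\tau_0YY^*\tau_0-(\gamma^2-h^2)\tau_0 .
\]
Since $Y^{-1}$ is causal, the Hankel operator $\tau_0Y^{-1}T_1(I-\tau_0)$ equals $\tau_0Y^{-1}X$. By the last display its norm is less than one. Nehari's theorem for rational matrices \cite{Francis} gives a stable $L'$ with $\|L'-Y^{-1}T_1\|<1$. For $L=YL'C_o^{-1}$,
\[
(LC-T)(LC-T)^*=(LC_o-T_1)(LC_o-T_1)^*+T_2T_2^*\prec\gamma^2I .
\]
Finally, if some stabilizing controller meets a strict $\mathcal H_\infty$ bound, then so does one whose order is at most that of the generalized plant \cite{GA}. Here that plant is stable, has order $d$, and its state is not driven by the controller. Stabilizing therefore means stable, and $L$ can be chosen with degree at most $d$. \hfill$\square$

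\section{Two scalar weights (Lemma~\ref{lem:pair})}\label{app:pair}
We construct an analytic partition of unity, a standard device in the interpolation of Hardy spaces \cite{Kisl}. Put $N=4r$. After changing the sign of $s_2$ if necessary, $s_2/s_1$ is a positive constant times a product of at most $N$ factors $(1-\beta\zeta)^{\pm1}$ with $|\beta|<1$. Each factor has argument in $(-\pi/2,\pi/2)$ on the closed disc. So $s_2/s_1=g^N$, where $g$ is analytic on the closed disc, has real Taylor coefficients, and has positive real part. In particular, $|1+g|\ge\max\{1,|g|\}$.

Split the binomial expansion of $(1+g)^{2N}$ into two parts:
\[
\chi_1=(1+g)^{-2N}\sum_{l=0}^{N}\binom{2N}{l}g^l,\qquad
\chi_2=(1+g)^{-2N}\sum_{l=N+1}^{2N}\binom{2N}{l}g^l .
\]
Then $\chi_1+\chi_2=1$, $|\chi_1|\le4^N\min\{1,|g|^{-N}\}$ and $|\chi_2|\le4^N\min\{1,|g|^N\}$. Equivalently,
\[
|\chi_i|\le4^N\frac{|s_i|}{\max\{|s_1|,|s_2|\}},\qquad i=1,2 .
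\]
Let $\hat s$ be the canonical factor of $|s_1|^2+|s_2|^2$. The functions $q_i=\hat s\chi_i/s_i$ are causal, are bounded by $\sqrt2\,4^N$ on the circle, and satisfy $\hat s=s_1q_1+s_2q_2$. If $\eta$ is supported on $t\ge0$, then so are $q_1\eta$ and $q_2\eta$. Therefore
\[
\|\tau_0V\hat s\eta\|\le\sum_{i=1}^2\|\tau_0Vs_iq_i\eta\|\le\sqrt2\,4^N\big(h(|s_1|^2)+h(|s_2|^2)\big)\|\eta\| .
\]
Taking the supremum over $\|\eta\|\le1$ proves the lemma. \hfill$\square$

\end{document}
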